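# Strength of Confidence and the Frontier of Finite-State Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker with finitely many states of mind repeatedly chooses between a safe action and an uncertain action. Her experiments are prompted by a payoff-irrelevant atmosphere, which is her only source of randomness while she plays safe. The chance of a very merry atmosphere is known only to lie between two exponential bounds with different bases. Over all time-independent irreducible learning rules that are efficient for every success probability, we determine exactly the undominated rates at which long-run errors vanish as the number of states grows. The result holds when the atmosphere may depend on the past, including her states of mind. It also holds for independent atmospheres, among rules in which the atmosphere affects only the timing of experiments and does so monotonically. The whole frontier is attained by ladder rules that combine unconditional confidence with resistance to bad news. If efficiency is required whatever the two bounds are, an unprofitable action cannot be given up at an exponential rate, and a ladder with the strongest confidence is optimal.

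**JEL Classification Numbers:** D80, D81, D83.

**Key Words:** Bounded Memory, Experimentation, Atmosphere, Ambiguity, Optimism.

# 1. Introduction

This paper asks how well a boundedly rational person can learn when she depends on the mood of society for her willingness to experiment. Its purpose is to find out whether optimism is a general requirement of such learning or a feature of particular learning rules.

The question comes from Matsushima (1998). His decision maker's state of mind climbs a ladder after gains and descends it after losses. She tries the uncertain action when the atmosphere is merry enough for her current state. When merry atmospheres are exponentially rare, a long ladder is efficient if and only if almost all of its states favor the uncertain action, a property he calls the *strongest confidence*. He acknowledges that the ladder is an ad hoc assumption, and checks his conclusion in one wider family. This leaves open what survives for arbitrary rules, and whether ladders are good rules at all.

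We allow any irreducible finite automaton whose private randomization is confined to its reactions to experiments. It may count periods, look for patterns in the atmosphere, and use the atmosphere in updating. Efficiency alone is easy to obtain in this class. We therefore ask how fast each kind of error can vanish in the number of states, given that efficiency holds for every success probability. The atmosphere may depend on the past, including her states of mind, and the tail of its distribution is known only within a range.

The main theorem gives the exact frontier. Its points are described by probability measures $M$ on $[0,\infty)$, and each is attained by a ladder. A share $M(\{0\})$ of the ladder's states experiment whatever the atmosphere is. The other states resist bad news: a loss lowers the state only with probability $e^{-r}$, where $r$ is distributed according to $M$. No other efficient rule dominates such a ladder. The same frontier holds for Matsushima's independent atmospheres, among rules in which a merrier atmosphere can hasten an experiment but has no other effect on learning.

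Three consequences follow. First, the rate of giving up an unprofitable action has slope zero at the point of indifference, whereas the rate of adopting a profitable one can have slope one. Second, any uncertainty about the exponential tail, however slight, cuts by more than half the rate that can be guaranteed against both errors. Third, if efficiency is required for all exponential tails, the first of these rates is identically zero. This is the form that the necessity of the strongest confidence takes for general rules.

The theory of optimal finite memory begins with Hellman and Cover (1970) and, for bandits, Cover and Hellman (1970). Wilson (2014) derives biases in information processing from it. Börgers and Morales (2004), Kocer (2012), and Halpern, Pass and Seeman (2012) study automata that experiment, the last using a ladder whose lowest state plays safe. These automata randomize with probabilities that the designer controls exactly. Berg, Ordentlich and Shayevitz (2020) study tests with no randomization.

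Closest in method are Managoli and Prabhakaran (2026), who find the optimal error exponent of a test against an adversary who observes the automaton's states. Their ambiguity concerns the data, while the randomizing device is exact. Here the data are independent and the ambiguity concerns the device that starts experiments. The idea of deriving a bound from good performance at *every* parameter value is due to Lai and Robbins (1985).

Section 2 describes the Bandit problem and Section 3 the learning rules. Section 4 states the main theorem, which Section 5 proves. Section 6 examines the assumptions and treats general payoffs.

# 2. Bandit Problem

In each period $t\ge1$ the decision maker has a state of mind $x(t)$ and sees an integer *context* $c(t)$. Smaller contexts are merrier. She then takes the safe action, which pays $0$, or *experiments* with the uncertain action. An experiment pays $1$ with probability $p\in(0,1)$ and $-1$ otherwise, independently of everything before it. We write

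$$\theta\equiv\log\frac{p}{1-p}.$$

The uncertain action is efficient if $\theta>0$, and the safe action is efficient if $\theta<0$.

An *atmosphere* specifies the distribution of $c(t)$ given the past. The past consists of the earlier contexts, actions and payoffs, and the states $x(1),\dots,x(t)$. Thus the mood of society may come in waves and may be correlated with her own.

An atmosphere is *independent* if contexts are drawn independently from one distribution $f$ with $f(c)>0$ for all $c$. We write $F$ for the distribution function of $f$. Matsushima's index of $f$, when the limit exists, is

$$\beta(f)\equiv\lim_{c\to-\infty}\frac{F(c-1)}{F(c)}.$$

# 3. Learning Rule

A *learning rule* $\Gamma$ has a set $X$ of $N$ states, an initial state, and a set of contexts $D(x)$ for each state $x$.

- If $c(t)\notin D(x(t))$, she plays safe, and $x(t+1)$ is a given function of $x(t)$ and $c(t)$.
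- If $c(t)\in D(x(t))$, she experiments, and $x(t+1)$ is drawn from a given distribution that depends on $x(t)$, $c(t)$ and the payoff.

Throughout, rules are *irreducible*: some $D(x)$ is nonempty, and under an independent atmosphere every state can be reached from every other. This property does not depend on $f$ or $p$.

Two subclasses matter. A *spell* begins in period 1 or just after an experiment, and ends with the next experiment. A rule is a *timing rule* if

(a) the distribution of the state that follows a spell depends only on the first state of the spell and the payoff at its end, and

(b) for any first state, replacing contexts by smaller ones never lengthens the spell.

A *ladder rule* has states $0,\dots,N-1$, listed from the most confident to the least. State $j$ experiments when $c(t)\le b(j)$, where $b(j)=+\infty$ is allowed. For $1\le j\le N-1$, a gain moves state $j$ to $j-1$, and a loss moves state $j-1$ to $j$ with probability $e^{-r_j}$. Otherwise the state stays where it is. We call $r_j\ge0$ the *resistance* to bad news. Every ladder rule is a timing rule, and all the rules in Matsushima (1998) are ladder rules.

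We study sequences $\Gamma^\infty=(\Gamma_m)$ with $N_m\to\infty$. An *environment* $A=(A_m)$ gives an atmosphere for each $\Gamma_m$. It is *independent* if every $A_m$ is the same independent atmosphere. The long-run frequency of errors is

$$\varepsilon_m(\theta,A)\equiv\limsup_{T\to\infty}\frac1T\,E\big[\text{number of periods }t\le T\text{ with the inefficient action}\big].$$

Fix $0<\underline\beta<\overline\beta<1$. An environment is *admissible* if there is a constant $C$ such that

$$C^{-1}\underline\beta^{\,L}\le\Pr\big(c(t)\le-L\mid\text{past}\big)\le C\,\overline\beta^{\,L}\tag{1}$$

for all $m$, all $t$, all pasts and all integers $L\ge0$. For example, every independent environment with $\underline\beta<\beta(f)<\overline\beta$ is admissible.

**Definition:** A sequence $\Gamma^\infty$ is *efficient* if $\varepsilon_m(\theta,A)\to0$ for every $\theta\ne0$ and every admissible $A$. Its *rate* is

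$$R(\theta)\equiv\inf_{A\text{ admissible}}\ \liminf_{m\to\infty}\ -\frac1{N_m}\log\varepsilon_m(\theta,A).$$

# 4. The Main Theorem

We measure the uncertainty about the atmosphere by

$$\kappa\equiv\frac{\log\underline\beta}{\log\overline\beta}>1,\qquad\rho\equiv1-\frac1\kappa\in(0,1).$$

For a probability measure $M$ on $[0,\infty)$ and $s>0$, define

$$R_M(s)\equiv M(\{0\})\,s,\qquad R_M(-s)\equiv\int\big[\min(s,r)-\min(s,\rho r)\big]\,M(dr).\tag{2}$$

These functions obey a conservation law, so an improvement at one value of $\theta$ must be paid for at another.

**Lemma 1:** *For every $M$,*

$$M(\{0\})+\frac1{\log(1/\rho)}\int_0^\infty\frac{R_M(-s)}{s^2}\,ds=1.\tag{3}$$

*Consequently, if $R_M\le R_{M'}$ everywhere, then $R_M=R_{M'}$.*

**Proof:** The integrand in (2) is zero when $r=0$. When $r>0$, it equals $0$ for $s\le\rho r$, equals $s-\rho r$ for $\rho r\le s\le r$, and equals $(1-\rho)r$ for $s\ge r$. Its integral against $ds/s^2$ is then

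$$\big[\log(1/\rho)-(1-\rho)\big]+(1-\rho)=\log(1/\rho).$$

Integrating over $r$ gives (3). The last statement follows from (3) and the continuity of $R_M$ and $R_{M'}$.

**Q.E.D.**

**Theorem 2:**

(i) *For every efficient sequence of learning rules, there is a probability measure $M$ such that $R(\theta)\le R_M(\theta)$ for all $\theta\ne0$.*

(ii) *For every $M$, there is an efficient sequence of ladder rules with $R=R_M$. The distribution of its resistances converges to $M$, and the share of its states that experiment in any fixed context converges to $M(\{0\})$.*

(iii) *Parts (i) and (ii) remain true if efficiency and the rate are defined using only independent admissible environments, provided that (i) is restricted to timing rules.*

By Lemma 1, the undominated rates are exactly the functions $R_M$. The limiting share in part (ii) is Matsushima's strength of confidence. Equality (3) is therefore a budget for states of mind. Confident states produce fast adoption, resistant states make fast abandonment possible, and the two shares add up to one.

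It may seem odd that resisting bad news helps her abandon a bad action. To abandon it for long, she needs a state that only a very rare context can wake. Such a state becomes a trap if the atmosphere turns out to be gloomy, unless it is hard to enter. Resistance makes it hard to enter.

**Corollary 3:** *In the setting of part (i) or of part (iii):*

(iv) *Every efficient sequence satisfies $R(\theta)/\theta+\kappa R(-s)/s\le1$ for all $\theta,s>0$.*

(v) *Every efficient sequence satisfies $R(-s)/s\to0$ as $s\downarrow0$.*

(vi) *For each $s>0$, the maximum of $\min\{R(s),R(-s)\}$ over efficient sequences is $s/(1+\kappa)$. It is attained with strength of confidence $1/(1+\kappa)$.*

The next corollary concerns a learner who must be efficient whatever the exponential tail is.

**Corollary 4:** *Suppose that $\Gamma^\infty$ is efficient for every pair $0<\underline\beta<\overline\beta<1$. Alternatively, suppose that it consists of timing rules whose errors vanish for all $\theta\neq0$ under every independent $f$ with $0<\beta(f)<1$. Then, under every independent $f$ with $0<\beta(f)<1$,*

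$$\limsup_{m\to\infty}-\frac1{N_m}\log\varepsilon_m(\theta,f)\le\max(\theta,0)\quad\text{for all }\theta\ne0.$$

*A single sequence of ladder rules, with strength of confidence one, satisfies both hypotheses and attains this bound for every $\theta$ and every such $f$.*

Such a learner may neglect a profitable action exponentially rarely. She cannot pursue an unprofitable one exponentially rarely, however bad it is.

# 5. Proof of the Main Theorem

For a distribution $f$ with full support and a number $\kappa>1$, let $\mathcal P(f,\kappa)$ be the set of distributions $f'$ such that

$$f(B)^\kappa\le f'(B)\le\kappa f(B)\quad\text{for every set }B\text{ of contexts}.$$

We write $F^\kappa$ for the independent atmosphere with distribution function $F(c)^\kappa$.

The theorem rests on two propositions. In the first, $\kappa>1$ is arbitrary, and $\rho$ and $R_M$ are defined from it.

**Proposition 5:** *Suppose that the errors of $\Gamma^\infty$ vanish under $f$ for all $\theta\ne0$. Suppose also that one of the following holds:*

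- *They vanish for all $\theta>0$ in every environment whose conditional distributions lie in $\mathcal P(f,\kappa)$.*
- *They vanish for all $\theta>0$ under $F^\kappa$, and the rules are timing rules.*

*Then there are a probability measure $M$ and a subsequence along which*

$$\lim-\frac1{N_m}\log\varepsilon_m(\theta,f)\le R_M(\theta)\quad\text{for all }\theta\ne0.$$

**Proposition 6:** *For every $M$, there is an efficient sequence of ladder rules with $R\ge R_M$ and with the two convergence properties in part (ii). If $M(\{0\})=1$, the sequence does not depend on $\underline\beta$ or $\overline\beta$.*

We first derive the results of Section 4 from these propositions.

**Proof of Theorem 2:** Take $f(c)$ proportional to $\overline\beta^{\,|c|}$. Then $F(-L)=\overline\beta^{\,L}/(1+\overline\beta)$ for $L\ge0$. Since $\overline\beta^{\,\kappa}=\underline\beta$, all the environments named in Proposition 5 are admissible. This proves (i) in both settings.

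The sequence in Proposition 6 consists of timing rules, and in both settings it is efficient with $R\ge R_M$. By (i), $R\le R_{M'}$ for some $M'$. Lemma 1 now gives $R=R_M$.

**Q.E.D.**

**Proof of Corollaries 3 and 4:** The integrand in (2) is at most $s/\kappa$, and it vanishes if $r=0$ or $s\le\rho r$. Hence $R_M(-s)\le(1-M(\{0\}))s/\kappa$, which gives (iv). Dominated convergence gives (v). The bound in (vi) follows from (iv). It is attained when $M$ puts mass $1/(1+\kappa)$ on $0$ and the rest on $s$.

For Corollary 4, fix $f$ and any $\kappa>1$. Environments with conditional distributions in $\mathcal P(f,\kappa)$ are admissible when $\underline\beta<\beta(f)^\kappa$ and $\overline\beta>\beta(f)$. Also, $F^\kappa$ has index $\beta(f)^\kappa\in(0,1)$. So Proposition 5 applies to every subsequence of $\Gamma^\infty$. It bounds the limit superior by $\theta$ for $\theta>0$, and by $|\theta|/\kappa$ for $\theta<0$. Let $\kappa\to\infty$. Proposition 6 with $M(\{0\})=1$ gives attainment.

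**Q.E.D.**

We turn to Proposition 5. In the next four lemmata, one rule and one distribution $f$ are fixed.

For a state $z$, a *cycle* runs from a period with state $z$ until just before the next such period. Each cycle opens with an *attempt*, which ends as soon as she either experiments or moves to $z$ after playing safe. Let $h(z)$ be the probability under $f$ that the attempt ends in an experiment. It does not depend on $\theta$. It is positive, because a shortest string of contexts leading from $z$ to an experiment does not return to $z$.

The first lemma describes how long-run behavior depends on $\theta$. The use of spanning trees to bound finite-memory procedures goes back to Leighton and Rivest (1986).

**Lemma 7:** *There are nonzero polynomials $W_z(\theta)$ in $e^\theta$, with nonnegative coefficients and degree less than $N$, that are proportional to the stationary probabilities under $f$. Put*

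$$U\equiv\sum_zf(D(z))\,W_z,\qquad V\equiv\sum_z\big(1-f(D(z))\big)W_z.$$

*The long-run frequency of experiments is $U/(U+V)$, the expected number of experiments in a cycle at $z$ is $U/W_z$, and*

$$W_z(\theta)\le U(\theta)/h(z).\tag{4}$$

**Proof:** The transition matrix is $pP_++(1-p)P_-$, where $P_\pm$ is the transition matrix when every experiment pays $\pm1$. We use the Markov chain tree theorem (see Anantharam and Tsoucas (1989)). It says that in a finite irreducible chain, the stationary probability of $z$ is proportional to the sum, over spanning trees directed toward $z$, of the product of the transition probabilities on the tree. Each tree has $N-1$ edges, so division by $(1-p)^{N-1}$ gives $W_z$.

The formula for the frequency is immediate. The expected length of a cycle is the reciprocal $(U+V)/W_z$ of the stationary probability of $z$. A cycle therefore contains $U/W_z$ experiments on average, and this number is at least $h(z)$.

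**Q.E.D.**

The logarithm of any nonzero polynomial of this kind is convex in $\theta$, by Hölder's inequality. Its slope lies in $[0,N]$.

The second lemma shows what the atmosphere can do in one period. The integral inequality in its proof is classical. Related inequalities appear in reliability theory (Birnbaum, Esary and Marshall (1966)).

**Lemma 8:** *For every bounded function $g\ge0$ of the context, there is $f'\in\mathcal P(f,\kappa)$ such that*

$$\sum_cf'(c)g(c)^\kappa\le\Big(\sum_cf(c)g(c)\Big)^\kappa.$$

**Proof:** Order the contexts by decreasing $g$, breaking ties by the order of the integers. Let $I_c$ be the open interval of length $f(c)$ whose left end is the total probability of the contexts preceding $c$. These intervals are disjoint and cover almost all of $[0,1]$. Put

$$f'(c)\equiv\int_{I_c}\kappa\xi^{\kappa-1}d\xi.$$

This density is increasing and at most $\kappa$, so a set of length $a$ receives mass between $a^\kappa$ and $\kappa a$. Hence $f'\in\mathcal P(f,\kappa)$.

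Let $G=g(c)$ on $I_c$, and let $H(\xi)=\int_0^\xi G$. Since $G$ is nonincreasing, $\xi G(\xi)\le H(\xi)$ almost everywhere. Therefore

$$\int_0^1\kappa\xi^{\kappa-1}G^\kappa\,d\xi\le\int_0^1\kappa H^{\kappa-1}G\,d\xi=H(1)^\kappa.$$

**Q.E.D.**

The third lemma shows that a state from which experiments are rare can be made a deeper trap, whatever the rule does with the contexts. It is in the spirit of Santha and Vazirani (1986), who show that a reliable coin cannot be extracted from a single adaptive source. Here we must also control the ways in which the state is left, since some of them may lead to very long runs of experiments.

**Lemma 9:** *For every $\theta$ and $z$, there is an atmosphere with conditional distributions in $\mathcal P(f,\kappa)$ under which the frequency of experiments converges almost surely to a constant that is at most*

$$2^\kappa\,h(z)^{\kappa-1}\,\frac{U(\theta)}{W_z(\theta)}.\tag{5}$$

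**Proof:** Write $h=h(z)$ and $n=U(\theta)/W_z(\theta)$. Let $J$ be the expected number of experiments in a cycle under $f$, conditional on the contexts of its attempt. Then $J$ is bounded, it is zero unless the attempt ends in an experiment, and $E_fJ=n$. Define

$$Y\equiv J+\frac nh\,\mathbf 1\{\text{the attempt ends in an experiment}\}.$$

We have $E_fY=2n$, and $Y\ge n/h$ whenever $Y>0$. Hence

$$J\le Y\le(h/n)^{\kappa-1}Y^\kappa.\tag{6}$$

Let $Y_i$ be the expectation of $Y$ under $f$ given the first $i$ contexts of the attempt, with $Y_i=Y$ once the attempt has ended.

The new atmosphere uses $f$ outside attempts. In an unfinished attempt that has seen $i$ contexts, let $g(c)$ be the value that $Y_{i+1}$ takes if the next context is $c$. The atmosphere then uses the distribution $f'$ of Lemma 8. Since $\sum_cf(c)g(c)=Y_i$, the process $Y_i^\kappa$ is a nonnegative supermartingale under the new atmosphere.

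From every state, some string of at most $N$ contexts leads to an experiment, and each context $c$ always has probability at least $f(c)^\kappa$. So attempts have finite expected length. Write $E'$ for expectation under the new atmosphere. Fatou's lemma gives $E'Y^\kappa\le(2n)^\kappa$.

After the attempt, the cycle continues as it does under $f$. Its expected number of experiments is therefore $E'J$, and (6) gives

$$E'J\le(h/n)^{\kappa-1}(2n)^\kappa=2^\kappa h^{\kappa-1}n.$$

The state $z$ is reached almost surely. The cycles that follow are independent and identically distributed, with finite expected length of at least one. The strong law of large numbers completes the proof.

**Q.E.D.**

For a timing rule, an independent atmosphere does at least as much harm.

**Lemma 10:** *For a timing rule, the long-run frequency of experiments under $F^\kappa$ is at most (5), for every $\theta$ and $z$.*

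**Proof:** Every conditional distribution function of the atmosphere in Lemma 9 is at least $F^\kappa$. We couple that process with the process under $F^\kappa$, spell by spell.

In both processes, generate the $i$-th context of the $k$-th spell by applying the relevant quantile function to the same uniform variable. Use the same payoff at the end of the $k$-th spell. By (a), we may also use the same draw for the following state, so corresponding spells start in the same state.

While both spells last, the contexts in the process of Lemma 9 are no larger. By (b), its spell ends no later. Hence it has made at least as many experiments by every date.

**Q.E.D.**

**Proof of Proposition 5:** We omit the index $m$ from $N,W_z,U,V$ and $h$.

Fix $\eta>0$. For each $m$, choose a state that minimizes (5) at $\theta=\eta$, and apply Lemma 9 or Lemma 10. By hypothesis, the resulting frequency of experiments tends to one. So for large $m$ the minimum is at least $1/2$, that is,

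$$W_z(\eta)\le2^{\kappa+1}h(z)^{\kappa-1}U(\eta)\quad\text{for all }z.\tag{7}$$

We combine (4) and (7) using the convexity of $\log W_z$. Since $(\kappa-1)(1-\rho)=\rho$, the powers of $h(z)$ cancel:

$$W_z\big(\rho\theta+(1-\rho)\eta\big)\le W_z(\theta)^\rho\,W_z(\eta)^{1-\rho}\le4\,U(\theta)^\rho\,U(\eta)^{1-\rho}.$$

Summing over $z$, we obtain for large $m$ and every $\theta$

$$V\big(\rho\theta+(1-\rho)\eta\big)\le4N\,U(\theta)^\rho\,U(\eta)^{1-\rho}.\tag{8}$$

The errors under $f$ vanish. Hence, for each $\theta<0$ we eventually have $V(\theta)\ge U(\theta)$, and for each $\theta>0$ we eventually have $V(\theta)\le U(\theta)$. In particular $V\ne0$ for large $m$. Define

$$\psi_m(\theta)\equiv\frac1N\log\frac{U(\theta)}{U(0)},\qquad\chi_m(\theta)\equiv\frac1N\log\frac{V(\theta)}{U(0)}.$$

These functions are convex with slopes in $[0,1]$. We have $\psi_m(0)=0$, and the comparisons at $\theta=\pm1$ give $|\chi_m(0)|\le1$ for large $m$.

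By the Arzelà–Ascoli theorem, along a subsequence they converge locally uniformly to convex functions $\psi$ and $\chi$ with slopes in $[0,1]$. The limits satisfy $\chi\ge\psi$ for $\theta<0$ and $\chi\le\psi$ for $\theta>0$. Therefore $\chi(0)=\psi(0)=0$, and Lemma 7 gives

$$\lim-\frac1{N_m}\log\varepsilon_m(\theta,f)=|\psi(\theta)-\chi(\theta)|.\tag{9}$$

Passing to the limit in (8) and then letting $\eta\downarrow0$, we get

$$\chi(\rho\theta)\le\rho\,\psi(\theta)\quad\text{for all }\theta.\tag{10}$$

Put $\phi(s)\equiv-\psi(-s)$ for $s\ge0$. This function is concave with $\phi(0)=0$. Its right derivative $\phi'$ is nonincreasing and right-continuous, with values in $[0,1]$. Define $M$ by

$$M\big((s,\infty)\big)=\phi'(s)-\phi'(\infty)\quad\text{for }s\ge0,$$

and place the remaining mass at $0$. Then

$$\phi(s)=\phi'(\infty)\,s+\int\min(s,r)\,M(dr),\qquad M(\{0\})\ge1-\phi'(0).$$

For $\theta=-s<0$, inequality (10) bounds (9) by

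$$\rho\,\psi(-s/\rho)-\psi(-s)=\phi(s)-\rho\,\phi(s/\rho)=R_M(-s).$$

For $\theta>0$ and any $s>0$, the convexity of $\chi$ and (10) give

$$\frac{\chi(\theta)}\theta\ge\frac{-\chi(-\rho s)}{\rho s}\ge\frac{\phi(s)}s.$$

Letting $s\downarrow0$ yields $\chi(\theta)\ge\phi'(0)\theta$. Since $\psi(\theta)\le\theta$, the limit (9) is at most $(1-\phi'(0))\theta\le R_M(\theta)$.

**Q.E.D.**

It remains to construct the ladders. The construction develops the sophisticated learner in Section 6 of Matsushima (1998), whose constant resistance exactly offsets a known atmosphere. We let the resistance vary with the state, and let it offset the gloomiest admissible atmosphere. We handle dependence on the past through limiting occupation frequencies, as do Managoli and Prabhakaran (2026).

**Proof of Proposition 6:** Write $\gamma=M(\{0\})$ and $\lambda=\log(1/\underline\beta)$. For each large $N$, put

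$$k\equiv\max\big\{\lfloor\gamma(N-1)\rfloor,\lceil\sqrt N\,\rceil\big\},\qquad\ell\equiv\lceil N^{1/3}\rceil.$$

Let $r_j=0$ for $1\le j\le k$, and let $r_j$ be the $j/N$-quantile of $M$ for $k<j\le N-1$. The resistances are nondecreasing, and their empirical distribution converges weakly to $M$. Put $S_j=r_1+\dots+r_j$, with $S_0=0$. The thresholds are

$$b(j)=+\infty\ \text{ for }j<k,\qquad b(j)=-\ell-\lfloor S_j/\lambda\rfloor\ \text{ for }j\ge k.$$

Since $\ell\to\infty$, the share of states that experiment in a fixed context tends to $\gamma$. If $\gamma=1$, every $S_j$ is zero, so the rule does not involve $\underline\beta$ or $\overline\beta$.

Fix an admissible environment. Consider the expected fraction of the first $T$ periods spent in state $j$, and the expected fraction spent experimenting in state $j$. Let $(u_j,w_j)_j$ be any joint limit point of these fractions as $T\to\infty$. It suffices to bound the error at every such limit point.

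The numbers of moves from $j-1$ to $j$ and from $j$ to $j-1$ differ by at most one. Hence $(1-p)e^{-r_j}w_{j-1}=p\,w_j$, and

$$w_j=w_0\,e^{-\theta j-S_j}.\tag{11}$$

Since $\overline\beta=e^{-\lambda/\kappa}$, condition (1) gives

$$C^{-1}e^{(\lambda(\ell-1)+S_j)/\kappa}\,w_j\le u_j\le C\,e^{\lambda\ell+S_j}\,w_j\quad\text{for }j\ge k.\tag{12}$$

Suppose $\theta>0$. Errors occur only in states $j\ge k$. By (11), (12) and $w_0\le1$, their frequency is at most

$$\sum_{j\ge k}u_j\le\frac{C\,e^{\lambda\ell-\theta k}}{1-e^{-\theta}}.$$

This tends to zero, and it equals $\exp(-N\gamma\theta+o(N))$.

Suppose $\theta=-s<0$, and write $a^+=\max(a,0)$. By (11), the frequency of errors is

$$\sum_jw_j\le N\,w_0\exp\Big(\sum_i(s-r_i)^+\Big).$$

Now let $j$ be the number of indices $i$ with $\rho r_i<s$. Then $j\ge k$ and $sj-\rho S_j=\sum_i(s-\rho r_i)^+$. By (11) and (12),

$$1\ge u_j\ge C^{-1}e^{\lambda(\ell-1)/\kappa}\,w_0\exp\Big(\sum_i(s-\rho r_i)^+\Big).$$

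Eliminating $w_0$, we find that the frequency of errors is at most

$$CN\,e^{-\lambda(\ell-1)/\kappa}\exp\Big(-\sum_i\big[\min(s,r_i)-\min(s,\rho r_i)\big]\Big).$$

The factor in front tends to zero. The term in brackets is a nonnegative, bounded and continuous function of $r_i$, so the sum is nonnegative and equals $NR_M(-s)+o(N)$. Thus the sequence is efficient and $R\ge R_M$.

**Q.E.D.**

# 6. Discussion: Reliable Randomness

Theorem 2 covers general rules with dependent atmospheres, and timing rules with independent atmospheres. It also assumes $\underline\beta<\overline\beta$. The next proposition shows that it fails for general rules with independent atmospheres, and that the frontier jumps when the two bounds coincide. The rule is the saturable counter of Hellman and Cover (1970), driven by the atmosphere.

**Proposition 11:** *There is a sequence of learning rules such that*

$$\varepsilon_m(\theta,A)=\exp\big(-|\theta|N_m+O(1)\big)\quad\text{for all }\theta\ne0$$

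*in every independent admissible environment, and in every environment that satisfies (1) with $\underline\beta=\overline\beta\in(0,1)$.*

**Proof:** Let state $N-1$ always play safe, and let all other states always experiment. An interior state $j$ moves to $j-1$ after a gain and to $j+1$ after a loss. Each end state moves one step inward if $c(t)\le-N^2$, and otherwise stays.

Take a limit point $(u_j)$ of the occupation frequencies along which the exit frequencies from the two ends also converge. Write these as $au_0$ and $a'u_{N-1}$. In both kinds of environment we can take $a,a'>0$, with $a/a'\in[C^{-2},C^2]$ and $a\le C\overline\beta^{\,N^2}$. Balancing moves between adjacent states gives

$$u_j=\frac{au_0}p\,e^{-\theta(j-1)}\ \text{ for }0<j<N-1,\qquad u_{N-1}=\frac a{a'}\,u_0\,e^{-\theta(N-2)}.$$

The interior frequencies vanish faster than any exponential in $N$. The ratio $u_{N-1}/u_0$ then gives the claim.

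**Q.E.D.**

Hence the rate that can be guaranteed at both $s$ and $-s$ is at least $s$ when the exponential tail is known. It falls to $s/(1+\kappa)<s/2$ as soon as the tail is not known.

The rule in Proposition 11 escapes the frontier by using the same rare event to end both confidence and despair. A private coin with a known small probability could play the role of that event, so the absence of such a coin during safe play is essential to Theorem 2. It corresponds to Matsushima's assumption that the decision maker does not experiment by mistake.

The restriction to payoffs $\pm1$ is not essential. Let the payoff $v$ have any unknown distribution on $[-1,1]$ under which both gains and losses occur, and redefine

$$\theta=\log\frac{E[v^+]}{E[(-v)^+]}.$$

Require irreducibility for all such distributions and efficiency for those with $\theta\ne0$. Let $R(\theta)$ be the worst rate among those with the given $\theta$. The upper bounds remain valid, because payoffs $\pm1$ are a special case. To attain them, multiply the probability of each move of the ladder by $|v|$. The balance equation becomes $E[(-v)^+]\,e^{-r_j}w_{j-1}=E[v^+]\,w_j$, which is (11) again. The frontier is therefore unchanged.

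Two questions remain. The atmosphere in Lemma 9 depends on her states of mind. For a deterministic rule these are functions of past contexts and payoffs, but for randomized rules we do not know whether observable history is enough. We also do not know the frontier when there are several uncertain actions.
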